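# Exact Self-Consistent Equations with Finitely Many Generator Draws for Censored Time-to-Event Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative survival model supplies simulated event times instead of a likelihood. It can be trained without a censoring model by comparing each observation with many simulated times through a self-consistent equation. We ask how many draws per subject are needed. Call an equation *exact* if it has mean zero under a correct generator, for every event-time law and every noninformative censoring law. On a finite outcome space, we show that exact equations correspond to polynomial vector fields tangent to an arrangement of hyperplanes. For intervals on a time grid, this determines the number of draws needed for identification up to a constant factor, and exactly when the graph of observable intervals is chordal. Right censoring needs one draw, double censoring needs two, and unrestricted interval censoring on $J$ cells needs $J-1$. Below these thresholds, there are systematic errors that no valid test based on the data and the draws detects uniformly, at any sample size. In continuous time, when visit times vary and only the bracketing interval is recorded, no fixed number $K$ of draws gives identification. Exact equations then check only a rank histogram, and their worst-case error has order $1/K$ under regularity conditions. Finally, we prove oracle inequalities for min-max estimation over finite classes of generators. One draw suffices for multivariate right censoring under positivity. For interval censoring with separated visits and densities bounded above and below, the error $1/K$ is attained up to logarithms.

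## 1 Introduction

Event times are often known only to exceed a dropout time, or to lie between two examinations. Likelihood methods accommodate such data without a model for the censoring process, since noninformative censoring factors out of the likelihood. The self-consistent equations of Efron (1967) and Turnbull (1976) share this property. A neural generator or a disease simulator, however, provides only draws. Its conditional probabilities are unavailable, and every draw has a cost.

Existing ways of training generators on censored data fall into three groups. First, one can generate the follow-up time together with the censoring indicator (Zhou et al., 2022), which amounts to learning the censoring law as well. Second, one can censor or complete the data before scoring them. Jonkers et al. (2026) censor the generated sample, and marginalize over the censoring time when it is not observed. Pathak et al. (2026) use a pooled completion and bound the resulting change of target. Third, the SCENE method of Kim, Wang and Lu (2025) inserts the empirical distribution of $K$ draws into Efron's equation and solves a min-max problem over covariate weights.

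SCENE needs no censoring model. Its implementation uses $K=400$ draws per subject, and its error bound vanishes only as $K\to\infty$. Its authors propose an extension to interval censoring through Turnbull's equation as future work. For uncensored data, one draw per subject is enough, both in adversarial training (Goodfellow et al., 2014) and in the method of simulated moments (McFadden, 1989). In this work, we determine when a fixed number of draws remains enough under unknown censoring.

We make four contributions.

- We characterize all exact $K$-draw equations for coarsening at random on a finite outcome space (Theorem 1).
- For intervals on a grid, we show that the number of draws is governed by vertex connectivity in the graph of observable intervals, and we compute it for the standard designs (Theorem 2). The lower bounds extend to all valid tests that see the generator only through its draws (Theorem 3).
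- For continuous interval censoring with only the bracketing interval recorded, we show that exact $K$-draw equations reduce to Turnbull's equation for ranks. Their worst-case error has order $1/K$ under regularity conditions (Theorem 4).
- We prove oracle inequalities over finite generator classes, allowing arbitrary dependence of censoring on covariates (Theorem 5). Multivariate right censoring needs one draw under positivity. Interval censoring incurs an additional error of order $\log^2K/K$ under separation and density bounds.

We use several earlier ideas. The description of censoring-free estimating functions as conditional expectations is standard (van der Laan and Robins, 2003). The comparison in Section 2.2 is a localized form of Gehan's (1965), and the rank scores in Section 3.3 are related to those of Peto and Peto (1972). The vector fields in Theorem 1 are Saito's (1980) logarithmic vector fields. Their structure for chordal graphs is classical (see Orlik and Terao, 1992; Edelman and Reiner, 1994). Fields built from graph separators, and their relation to connectivity, are studied by Mühlherr (2025) and Abe et al. (2025). We prove the algebraic facts we need, but do not claim them as new. To our knowledge, their connection with censoring and the resulting statistical thresholds are new.

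Section 2 introduces and characterizes exact equations. Section 3 determines the number of draws. Section 4 treats estimation, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Exact Self-Consistent Equations

### 2.1 Notation and formulation

Let $T$ be the outcome, $X$ the covariates, and $O$ the censored record of $T$. A generator $G$ produces $T'_k=G(U_k,X)$, $k=1,\dots,K$, from independent auxiliary variables $U_k$. Equations are applied conditionally on $X$, so we suppress $X$ until it is needed.

Fix a class of censoring mechanisms. A bounded measurable function $m(O,T'_1,\dots,T'_K)$ is an **exact $K$-draw equation** if $Em=0$ whenever the draws have the same law as $T$, for every such law and every mechanism in the class. A generator *solves* the equation if $Em=0$. Exact equations play the role of discriminators. Without censoring, the usual example is $\phi(T)-\phi(T')$.

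### 2.2 A one-draw equation for right censoring

Let $C$ be independent of $T$, with $\tilde T=\min(T,C)$ and $\Delta=I(T\le C)$. SCENE uses the residual

$$\hat S(t)-I(\tilde T>t)-(1-\Delta)I(\tilde T\le t)\,\hat S(t)/\hat S(\tilde T),$$

where $\hat S$ is the empirical survival function of the draws. With $0/0=0$, its mean under a correct generator is $S(t)E[\{1-S(C)\}^KI(C\le t)]$. This is small for large $K$, but it is not zero.

Consider instead, for $0\le u\le v$,

$$m_{u,v}=I(u<T\le v,\ T\le C,\ T<T')-I(u<T'\le v,\ T'\le C,\ T'<T).\tag{1}$$

This records which of the real and simulated subjects is seen to fail first, provided the failure occurs in $(u,v]$. It is a function of $(\tilde T,\Delta,T')$. It changes sign when $T$ and $T'$ are exchanged, so it is exact.

The same equation applies to a vector $T$ of positive event times, censored coordinatewise by an independent vector $C$. For a positive vector $t$, put $T_t=\min_jT^j/t_j$ and $C_t=\min_jC^j/t_j$. Then $\min(T_t,C_t)=\min_j\tilde T^j/t_j$. Moreover, $T_t\le C_t$ exactly when an uncensored coordinate attains this minimum. We write $m_{t,u,v}$ for (1) applied to $(T_t,C_t,T'_t)$. Reductions along a path go back to Campbell and Földes (1982).

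### 2.3 Exact equations for general coarsening

Let $T\in[J]=\{1,\dots,J\}$, with $J\ge2$. We observe a set $A\ni T$ from a family $\mathcal A$ of nonempty sets, called the *design*. A *mechanism* is a function $g\ge0$ on $\mathcal A$ with $\sum_{A\ni t}g(A)=1$ for all $t$. Given $T=t$, the set $A\ni t$ is reported with probability $g(A)$. This is coarsening at random (Heitjan and Rubin, 1991).

We assume that some mechanism is strictly positive and that the indicators of the sets in $\mathcal A$ span $\mathbb R^J$. The law of $T$ is then identifiable under any positive mechanism.

Let $\mu^*$ and $\mu$ be the probability vectors of $T$ and of a draw. Write $u(A)=\sum_{t\in A}u_t$ and $\mathbb R_0^J=\{u:u([J])=0\}$. The mean of $m(A,\cdot)$ over the draws is a homogeneous polynomial $\bar m(A;\mu)$ of degree $K$. For positive $\mu$ and $g$, define the inner product

$$\langle u,w\rangle_{\mu,g}=\sum_{A\in\mathcal A}g(A)\,u(A)w(A)/\mu(A).$$

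Let $\Theta_K$ consist of the vectors $\theta=(\theta_1,\dots,\theta_J)$ of homogeneous polynomials in $\mu$ of degree $K+1$ such that

$$\theta([J])=0,\qquad \mu(A)\ \text{divides}\ \theta(A)\quad\text{for every }A\in\mathcal A.\tag{2}$$

Let $V_K(\mu)\subseteq\mathbb R_0^J$ be the space of their values at $\mu$.

We say that **$K$ draws identify** if, for all positive $\mu\ne\mu^*$ and all positive $g$, some exact $K$-draw equation has nonzero mean. The least such $K$ is the **draw number** $K^*$.

**Theorem 1.** *A function $m$ is exact if and only if there is a $\theta\in\Theta_K$ with $\bar m(A;\mu)=\theta(A)/\mu(A)$ for all $A\in\mathcal A$. Every $\theta\in\Theta_K$ arises in this way, and for positive $\mu$ and $g$,*

$$Em=\langle\mu^*-\mu,\ \theta(\mu)\rangle_{\mu,g}.\tag{3}$$

*Hence $K$ draws identify if and only if $V_K(\mu)=\mathbb R_0^J$ at every positive $\mu$.*

With $h(t)=\theta_t(\mu)/\mu_t$, the theorem gives $\bar m(A;\mu)=E_\mu\{h(T)\mid T\in A\}-E_\mu h(T)$. Thus every exact equation is, on average over the draws, a weighted self-consistent equation. Condition (2) specifies which weights are available with $K$ draws.

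**Proposition 1.** *With $\mathcal A^+=\mathcal A\cup\{[J]\}$,*

$$\frac{|\mathcal A^+|-1}{J-1}\le K^*+1\le\max_t|\{A\in\mathcal A^+:t\in A\}|.$$

For example, if any subset of $k$ binary outcomes may be missing at random, then $(3/2)^k\le K^*+1\le2^k$.

## 3 The Number of Draws for Interval-Censored Data

### 3.1 Event times on a grid

Suppose that each $A\in\mathcal A$ is an interval $(l,r]=\{l+1,\dots,r\}$. Define a graph $\Gamma$ on $\{0,\dots,J\}$ with an edge $\{l,r\}$ for each observable interval, together with the edge $\{0,J\}$. A mechanism is a unit flow from $0$ to $J$ along observable intervals. By decomposition into paths, it is generated by a random visit schedule independent of $T$.

Let $\omega(\Gamma)$ be the size of the largest clique. Let $a(\Gamma)$ be the least $a$ for which the vertices can be ordered so that, for each $v$, some set of at most $a$ vertices other than $v$ meets every path from $v$ to an earlier vertex. This parameter is called the $\infty$-admissibility (see Weißauer, 2019). A graph is *chordal* if its vertices can be ordered so that the earlier neighbors of each vertex form a clique.

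**Theorem 2.** *For every interval design:*

*(i) $a(\Gamma)/3\le K^*+1\le a(\Gamma)$.*

*(ii) If $\Gamma$ is chordal, then $K^*=\omega(\Gamma)-2$.*

*(iii) One draw identifies if and only if $\Gamma$ contains no subdivision of the complete graph on four vertices.*

The ordering $J,0,1,\dots,J-1$ shows that each design in Table 1 is chordal and gives its clique number.

**Table 1.** Draw numbers, for $\ell\ge1$ and $J\ge\ell+2$.

| Design | Observable intervals | $K^*$ |
|---|---|---|
| Right censoring | single cells, $(l,J]$ | $1$ |
| Current status | $(0,r]$, $(l,J]$ | $1$ |
| Double censoring | single cells, $(0,r]$, $(l,J]$ | $2$ |
| Missed visits and dropout | at most $\ell$ cells, $(l,J]$ | $\ell$ |
| The same, with left censoring | at most $\ell$ cells, $(0,r]$, $(l,J]$ | $\ell+1$ |
| Unrestricted | all | $J-1$ |

In the fourth row, allowing one more consecutive missed visit costs exactly one more draw.

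### 3.2 General tests

The lower bounds are not an artifact of requiring unbiasedness. Let $X$ be uniform on $[0,1]$, and let $\mu,\mu^*,g$ be measurable functions of $X$. A test sees $N$ independent copies of $(X,A,T'_1,\dots,T'_K)$. It is *valid* if it rejects with probability at most $\alpha$ whenever $\mu(\cdot)=\mu^*(\cdot)$.

Fix a positive $\mu_0$, a positive mechanism $g$, and a nonzero $v\in\mathbb R_0^J$. Let $\mathcal H(\delta,\varepsilon)$ consist of the alternatives with constant mechanism $g$ such that, for all $x$,

$$\|\mu(x)-\mu_0\|\le\delta,\qquad\|\mu^*(x)-\mu(x)-\varepsilon v\|\le\delta\varepsilon .$$

In these alternatives, the generator makes nearly the same error for every subject.

**Theorem 3.** *Consider any design of Section 2.3.*

*(i) If $K\ge K^*$, then for every $(\mu_0,g,v)$ there are $\delta,C>0$ such that some valid test has power at least $1-\alpha$ throughout $\mathcal H(\delta,\varepsilon)$ whenever $N\ge C\varepsilon^{-2}\log(1/\alpha)$.*

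*(ii) Suppose that $V_K(\mu)\ne\mathbb R_0^J$ at every positive $\mu$. For every positive $g$ there is a pair $(\mu_0,v)$ with the following property. For each $\delta>0$ and all sufficiently small $\varepsilon>0$, every valid test, at every sample size, has infimum power at most $\alpha$ over $\mathcal H(\delta,\varepsilon)$.*

The proofs of Proposition 1 and Theorem 2 establish the hypothesis of (ii) whenever $K$ violates one of their lower bounds. In particular, it holds for a chordal design whenever $K<K^*$.

### 3.3 Event times on a continuum

Rescale time so that $T\in(0,1]$. Fix $0\le\gamma<1/4$ and $\gamma'>\gamma$. A *schedule* is a nonempty finite set of visits in $(0,1)$ that cuts $(0,1]$ into intervals longer than $\gamma$, with successive visits less than $\gamma'$ apart. The schedule is independent of $T$ and has an arbitrary unknown law. Only the interval $A=(L,R]$ containing $T$ is recorded.

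Taking $(\gamma,\gamma')=(0,1)$ allows all schedules. Taking $\gamma'$ close to $\gamma$ allows only slight variation in the spacing.

Let $F^*$ and $F$ be the distribution functions of $T$ and of a draw. Let $\nu$ be the intensity measure of the visits, and put $d(F,F^*)^2=\int(F-F^*)^2d\nu$. Let $K_L$ and $K_R$ count the draws that are at most $L$ and at most $R$. The number of draws below $T$ lies between these counts. Turnbull's equation for a uniformly distributed rank is

$$E\left\{\frac{I(K_L\le j\le K_R)}{K_R-K_L+1}\right\}=\frac1{K+1},\qquad j=0,\dots,K.\tag{4}$$

**Theorem 4.** *Let $K\ge1$, and let $F$ be continuous and strictly increasing.*

*(i) The equations (4) are exact, and $F$ solves every exact $K$-draw equation if and only if it solves (4).*

*(ii) Suppose that $F$ has density in $[1/B,B]$ and that $\nu$ dominates a positive multiple of Lebesgue measure on some interval. There is an $F^*$, with density in $[1/(2B),2B]$, for which $F$ solves every exact $K$-draw equation and $d(F,F^*)\ge c/K$.*

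*(iii) Suppose that $\gamma>0$ and that both densities lie in $[1/B,B]$. If $F$ solves (4), then $d(F,F^*)\le C/K$.*

*The positive constants $c$ and $C$ do not depend on $K$.*

**Remark 1.** Turnbull's equation is known to have spurious solutions with deficient support. The failure in (ii) is different. There, Turnbull's equation with weight $dF^*/dF$ does reject $F$, but no exact equation with $K$ draws can reproduce it.

## 4 Min-Max Estimation with Exact Equations

We now observe $N$ independent subjects with covariates. Let $\mathcal G$ be a class of $M\ge2$ generators with positive outputs. Write $G^*$ for the true conditional law, which need not belong to $\mathcal G$. In both settings below, the censoring law may depend on $X$ in any measurable way.

**Assumption 1 (Multivariate right censoring).** The vectors $T$ and $C$ are independent given $X$. For a positive vector $\tau$ and some $\eta>0$, we have $P(T>\tau,C\ge\tau\mid X)\ge\eta$, with inequalities taken coordinatewise.

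In this setting, with $S_G$ the joint conditional survival function, define

$$W_{G,G'}=\sup_{0<t\le\tau}|S_G(t|X)-S_{G'}(t|X)|^2,\qquad d(G,G')^2=EW_{G,G'}.$$

**Assumption 2 (Interval censoring).** Given $X$, censoring is as in Section 3.3, with $\gamma>0$. The conditional densities of $G^*$ and of all $G\in\mathcal G$ lie in $[1/B,B]$.

In this setting, with $D=F_G(\cdot|X)-F_{G'}(\cdot|X)$, define

$$W_{G,G'}=D(L)^2+D(R)^2,\qquad d(G,G')^2=E\sum_{\text{visits }v}D(v)^2.$$

Appendix A.6 constructs, for each pair $(G,G')$, a discriminator that is an exact equation at every value of $X$. Under Assumption 1 it is a multiple of $m_{t,u,v}$. Under Assumption 2 it is the U-statistic of Lemma 4. Let $Z_{G,G'}$ be its value on one subject and $K$ draws from $G$.

Split the subjects into $b=\lceil8\log(M^2/\alpha)\rceil\le N$ blocks of size $\lfloor N/b\rfloor$, discarding any remainder. Let $\widehat E$ denote the median of the block averages. Our estimator is

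$$\hat G\in\arg\min_{G\in\mathcal G}\ \max_{G'\in\mathcal G}\ \widehat E\,(Z_{G,G'}-\lambda W_{G,G'}).\tag{5}$$

Discriminators indexed by pairs of candidates go back to Yatracos (1985). For median-of-means comparisons, see Lugosi and Mendelson (2020).

**Theorem 5.** *There are positive constants $\lambda$ and $C$ for which each of the following holds with probability at least $1-\alpha$.*

*(i) Under Assumption 1, with $K=1$,*

$$d(\hat G,G^*)^2\le C\left\{\min_{G\in\mathcal G}d(G,G^*)^2+\frac{\log(M/\alpha)}N\right\}.$$

*The constants depend only on $\eta$, and not on the number of event times.*

*(ii) Under Assumption 2, with $K\ge2$,*

$$d(\hat G,G^*)^2\le C\left\{\min_{G\in\mathcal G}d(G,G^*)^2+\frac{\log(M/\alpha)}N+\frac{\log^4K}{K^2}\right\}.$$

*The constants depend only on $B$ and $\gamma$.*

**Remark 2.** Under Assumption 1, suppose that the true generator lies in a $\beta$-Hölder ball on a cube of dimension $p+p_u$, where $p$ and $p_u$ are the dimensions of $X$ and $U$. Suppose also that each of a fixed number of event times has a bounded conditional density. A uniform error $\varepsilon$ in the generator then changes $S_G$ by $O(\varepsilon)$.

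The ball has an $\varepsilon$-net with $\log M=O(\varepsilon^{-(p+p_u)/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Its members can be replaced by ReLU networks truncated below at $\varepsilon$. Part (i) therefore gives squared error $O(N^{-2\beta/(2\beta+p+p_u)})$ with one draw. The exponent stated by Kim, Wang and Lu (2025) is at most this one and is always below $1/2$. Their bound also requires a curvature assumption and $K\to\infty$.

**Remark 3.** Without covariates, the distribution functions in Assumption 2 have $\varepsilon$-nets with $\log M=O(1/\varepsilon)$. Part (ii) gives the cube-root rate once $K$ has order $N^{1/3}\log^2N$. By Theorem 4(ii), exact equations need $K$ of order at least $N^{1/3}$ to identify the law to that accuracy.

## 5 Discussion

Self-consistency removes the censoring law from estimation in every design considered here. For a model that can only be sampled, the cost of doing so exactly depends on how the observable sets overlap. It is one draw for right censoring, even with several event times, and it is unbounded for continuous interval censoring. The extension proposed by Kim, Wang and Lu is possible, but with exact equations the number of draws must grow with the desired accuracy.

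The lower bounds concern a fixed number of draws and records that contain only the observed set. Sampling until a draw falls in $A$ implements Turnbull's equation with a random, unbounded number of draws. If the full schedule is recorded, a single draw can be censored by that schedule. Thus visit times that are irrelevant to the likelihood can matter for simulation.

Theorem 5 is a statistical result. Its discriminators are defined from the laws of the candidates, and we make no claim about finding them or solving (5) by gradient methods. We have not carried out numerical experiments. The exact draw number for general nonchordal designs, and the need for the logarithm in Theorem 5(ii), remain open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $\mathsf M$ be the incidence matrix with rows indexed by $\mathcal A$. It has full column rank. Put $H_A(\mu)=\mu(A)\bar m(A;\mu)$. Exactness means that $g^\top H(\mu)=0$ for every probability vector $\mu$ and every $g\ge0$ with $\mathsf M^\top g=\mathbf 1$. By homogeneity, this is a polynomial identity in $\mu$.

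Let $g_0$ be a positive mechanism. If $\mathsf M^\top z=0$, then $g_0+\varepsilon z$ is a mechanism for small $\varepsilon$, so $z^\top H=0$. Hence $H=\mathsf M\theta$, where $\theta=(\mathsf M^\top\mathsf M)^{-1}\mathsf M^\top H$. Also, $\theta([J])=g_0^\top H=0$. Thus $\theta\in\Theta_K$.

Conversely, let $\theta\in\Theta_K$. Each $\theta(A)/\mu(A)$ is a homogeneous polynomial of degree $K$, so it is the mean of a function of $K$ draws. The resulting equation is exact because $\sum_Ag(A)\theta(A)=\theta([J])=0$.

Subtracting this identity from $Em=\sum_Ag(A)\mu^*(A)\theta(A)/\mu(A)$ gives (3). So $\mu$ solves all exact equations precisely when $\mu^*-\mu$ is orthogonal to $V_K(\mu)$. If that space is all of $\mathbb R_0^J$, then $\mu^*=\mu$. Otherwise, a small step in an orthogonal direction gives a positive $\mu^*\neq\mu$ that is not distinguished. ∎

### A.2 Proof of Proposition 1

The lower bound is Saito's determinant argument. Suppose that $\theta^1,\dots,\theta^{J-1}\in\Theta_K$ span $\mathbb R_0^J$ at some positive $\mu$. Then $\det(\mu,\theta^1,\dots,\theta^{J-1})$ is a nonzero polynomial of degree $1+(J-1)(K+1)$. For $A\in\mathcal A^+$, all its columns lie in $\{u:u(A)=0\}$ when $\mu(A)=0$. It is therefore divisible by $|\mathcal A^+|$ pairwise nonproportional linear forms.

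For the upper bound, let $e_t$ be the $t$th unit vector and consider

$$\{\mu([J])e_t-\mu\}\prod_{A\in\mathcal A\setminus\{[J]\}:\ t\in A}\mu(A).$$

This field satisfies (2) and has degree $|\{A\in\mathcal A^+:t\in A\}|$. Multiplying by powers of $\mu([J])$ equalizes the degrees. At a positive probability vector, the fields are positive multiples of the vectors $e_t-\mu$, which span $\mathbb R_0^J$. ∎

### A.3 Proof of Theorem 2

Substitute $\mu_j=x_j-x_{j-1}$, and put $\vartheta_j=\theta_1+\dots+\theta_j$. Condition (2) becomes $\vartheta_0=\vartheta_J=0$ together with

$$x_r-x_l\ \text{ divides }\ \vartheta_r-\vartheta_l\quad\text{for every edge }\{l,r\}.\tag{6}$$

Positive probability vectors correspond to $0=x_0<\dots<x_J=1$.

**Upper bound.** Take an ordering that attains $a=a(\Gamma)$. For a vertex $v$, let $S$ be its separating set and let $U$ be the component of $v$ in $\Gamma-S$. Define

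$$\xi_j=I(j\in U)\prod_{s\in S}(x_j-x_s).$$

This satisfies (6), because an edge leaving $U$ ends in $S$. When the $x_j$ are distinct, $\xi$ is nonzero at $v$ and zero at all earlier vertices. The $J+1$ vectors obtained in this way thus span $\mathbb R^{J+1}$.

Now set

$$\vartheta_j=(x_J-x_0)^{a-|S|}\left\{\xi_j-\xi_0-(x_j-x_0)\frac{\xi_J-\xi_0}{x_J-x_0}\right\}.$$

Since $\{0,J\}$ is an edge, these are homogeneous polynomials of degree $a$ in $\mu$. They satisfy (6), and their values span the vectors that vanish at $0$ and $J$. Hence $K^*+1\le a$.

**An obstruction.** Put $n=K+1$. Call a vertex set *$n$-inseparable* if no two of its members can be separated by deleting at most $n$ other vertices. Suppose that such a set has $n+2$ members, and choose a member $j\notin\{0,J\}$. By Lemma 1, a value of $\vartheta$ that vanishes at the other $n+1$ members also vanishes at $j$. So $V_K(\mu)\ne\mathbb R_0^J$ at every positive $\mu$.

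**Part (i).** It remains to show that $a(\Gamma)\le3n$ if there is no obstruction. A closely related inequality appears in Weißauer (2019).

Let $Y$ be a nonempty vertex set, and write $\partial U$ for the neighbors of $U$ outside $U$. Among sets $U$ that meet $Y$ and have $|\partial U|\le2n$, choose one minimizing $|U\cap Y|$. Such sets exist, since the whole vertex set qualifies.

Suppose that a set $S$ of at most $n$ vertices separates $u,v\in U\cap Y$. One of their components in $\Gamma-S$, say $U_u$, contains at most $n$ vertices of $\partial U$. Then

$$\partial(U\cap U_u)\subseteq S\cup(U_u\cap\partial U).$$

The set $U\cap U_u$ contains $u$ but not $v$, which contradicts minimality.

Thus $U\cap Y$ is $n$-inseparable and has at most $n+1$ members. For any $v\in U\cap Y$, the set $\partial U\cup(U\cap Y\setminus\{v\})$ has at most $3n$ members and meets every path from $v$ to $Y\setminus\{v\}$. Start with $Y$ equal to the whole vertex set, place $v$ last, remove it from $Y$, and repeat. This gives the required ordering.

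**Part (ii).** A clique is $n$-inseparable for every $n$, so $K^*\ge\omega-2$. In a chordal ordering, consider a path from $v$ to an earlier vertex whose interior vertices all come after $v$. Its latest vertex can be removed, because the two neighbors of that vertex on the path are adjacent. Repeating shows that the endpoint is adjacent to $v$. The earlier neighbors of $v$ therefore meet all paths to earlier vertices, and $a\le\omega-1$.

**Part (iii).** The four branch vertices of a subdivision are $2$-inseparable, which rules out $K=1$. A graph with no such subdivision is a subgraph of a chordal graph with $\omega\le3$ (Diestel, 2017, Section 7.3). Then $a\le2$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Choose an exact $m$ whose field satisfies $\theta(\mu_0)=v$. By (3) and continuity, $Em\ge c\varepsilon$ throughout $\mathcal H(\delta,\varepsilon)$ if $\delta$ is small. Under the null hypothesis, $Em=0$. Since $m$ is bounded, Hoeffding's inequality gives the result.

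**Part (ii).** Choose a positive $\mu_0$ that maximizes $\dim V_K(\mu)$. This dimension is constant near $\mu_0$. Hence there is a continuous nonzero field $v(\mu)\in\mathbb R_0^J$, orthogonal to $V_K(\mu)$ under $\langle\cdot,\cdot\rangle_{\mu,g}$. Put $v=v(\mu_0)$. Let $\pi$ be uniform on a small ball of positive probability vectors around $\mu_0$, on which $\|\mu-\mu_0\|\le\delta$ and $\|v(\mu)-v\|\le\delta$.

Write $Q_{\mu^*,\mu,g}$ for the law of $(A,T'_1,\dots,T'_K)$. Let $\mathcal C$ be the convex hull of all null laws $Q_{\mu,\mu,g'}$, which is a compact set of finite dimension. Put

$$Q_\varepsilon=\int Q_{\mu+\varepsilon v(\mu),\,\mu,\,g}\ \pi(d\mu).$$

We claim that $Q_0$ is in the relative interior of $\mathcal C$. Suppose that $m$ has nonnegative mean on $\mathcal C$ and mean zero under $Q_0$. Its mean under $Q_{\mu,\mu,g}$ is a polynomial in $\mu$ that vanishes on the ball, and so vanishes for all $\mu$. Since $g$ is positive, every mechanism $g'$ occurs with positive weight in a convex decomposition of $g$. Thus $m$ has mean zero throughout $\mathcal C$, which proves the claim.

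By (3), $Q_\varepsilon$ satisfies every exact equation, so it lies in the affine hull of $\mathcal C$. For small $\varepsilon$ it therefore lies in $\mathcal C$ and is a mixture of null laws.

We finish with a randomization of the kind used by Robins and Ritov (1997). Divide $[0,1]$ into $n$ equal cells, and assign parameters independently to the cells. Using the null mixture gives a prior on null laws. Using $\pi$ gives a prior on $\mathcal H(\delta,\varepsilon)$. When the $N$ covariates occupy distinct cells, the data have the same law under both priors. The average power is thus at most $\alpha+N^2/n$. Let $n\to\infty$. ∎

### A.5 Proof of Theorem 4

For a function $\phi$ and $A=(l,r]$, write $\phi(A)=\phi(r)-\phi(l)$. Define

$$\langle\phi,\psi\rangle_F=E\sum_A\phi(A)\psi(A)/F(A),$$

where the sum runs over the intervals of the schedule. Suppose that $\gamma>0$, that $F$ has density at least $1/B$, and that $\phi(0)=\phi(1)=0$. Then

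$$\gamma\int\phi^2d\nu\le\langle\phi,\phi\rangle_F\le\frac{4B}\gamma\int\phi^2d\nu.\tag{7}$$

For the first inequality, there are at most $1/\gamma$ visits, and at each of them $\phi^2\le(\sum_A|\phi(A)|)^2\le\sum_A\phi(A)^2/F(A)$. The second follows from $F(A)\ge\gamma/B$.

**Part (i).** For $c_0+\dots+c_K=0$, let $m_c$ be the average of $c_{K_L},\dots,c_{K_R}$. Equations (4) say that $Em_c=0$ for all such $c$.

Take $K+1$ independent values from any $F$, and let $n_t$ count those at most $t$. Let each value in $A=(l,r]$ play the role of $T$ in turn. The resulting values of $m_c$ sum to $\sum_{j=n_l}^{n_r-1}c_j$. By exchangeability,

$$F(A)\bar m_c(A;F)=(q_c\circ F)(A),\qquad q_c(u)=\frac1{K+1}E\sum_{0\le j<\mathrm{Bin}(K+1,u)}c_j.\tag{8}$$

Since $q_c(0)=q_c(1)=0$, summing over a schedule shows that $m_c$ is exact. By the Bernstein basis, the $q_c$ form the whole $K$-dimensional space $\mathcal Q$ of polynomials of degree at most $K+1$ that vanish at $0$ and $1$.

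Now let $m$ be any exact equation. Join two points of $(\gamma,1-\gamma)$ when their distance lies in $(\gamma,\gamma')$. Every point has a neighbor because $\gamma<1/4$, and nearby points share that neighbor. The components are therefore open, so this graph is connected. Perturbing the interior vertices of a path gives arbitrarily many internally disjoint paths between any two nonadjacent points. Add the vertices $0$ and $1$, adjacent to all others. Then every finite vertex set is $(K+1)$-inseparable in some finite induced subgraph containing $0$ and $1$.

Such a subgraph defines a design on a grid. Fix the conditional laws of $F$ within its cells and let the cell probabilities vary. Integrating $m$ against these conditional laws gives an exact equation for that design, since its mechanisms are mixtures of schedules. By Theorem 1, $F(A)\bar m(A;F)=\vartheta(r)-\vartheta(l)$, where

$$\vartheta(0)=\vartheta(1)=0,\qquad\vartheta(r)=F(r)\,\bar m((0,r];F)\quad(\gamma<r<1-\gamma).$$

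This function does not depend on the grid. By Lemma 1, on every finite set it agrees with a polynomial in $F$ of degree at most $K+1$. Uniqueness of interpolation gives $\vartheta=q\circ F$ for a single $q\in\mathcal Q$. By (8), $\bar m(\cdot;F)=\bar m_c(\cdot;F)$ for some $c$. This proves (i).

It also follows that (4) is equivalent to

$$\langle F^*-F,\ q\circ F\rangle_F=0\quad\text{for all }q\in\mathcal Q.\tag{9}$$

**Part (ii).** Divide the given interval into $2K$ equal parts. On the $j$th part, place a tent function $h_j$ with slopes $\pm1/(2B)$. Consider $F^*=F+\sum_j\beta_jh_j$ with $\beta\in[-1,1]^{2K}$. Its density lies in $[1/(2B),2B]$.

Condition (9) imposes at most $K$ homogeneous linear constraints on $\beta$. A vertex of the resulting polytope has at least $K$ coordinates equal to $\pm1$. Since $\int h_j^2d\nu\ge cK^{-3}$, this vertex gives $d(F,F^*)^2\ge cK^{-2}$.

**Part (iii).** Put $D=F^*-F$. The function $D\circ F^{-1}$ is Lipschitz and vanishes at $0$ and $1$. Jackson's theorem, followed by a linear correction at the endpoints, gives $q\in\mathcal Q$ with $\|D-q\circ F\|_\infty\le C/K$. By (9), $\langle D,D\rangle_F=\langle D,D-q\circ F\rangle_F$. Apply the Cauchy–Schwarz inequality and (7). ∎

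### A.6 Proof of Theorem 5

Put $\xi=0$ in case (i) and $\xi=\log^2K/K$ in case (ii). Abbreviate $Z=Z_{G,G'}$, $W=W_{G,G'}$ and $d=d(G,G')$. We will verify that

$$|EZ|\le C\,d(G,G^*)(d+\xi),\tag{10}$$

$$EZ\ge cd^2-C\,d(G',G^*)\,d-C\xi\,d(G,G^*),\tag{11}$$

$$EZ^2\le C(d^2+\xi^2),\qquad0\le W\le2,\qquad cd^2\le EW\le d^2.\tag{12}$$

**Error decomposition.** Take $\lambda=c/2$. By Chebyshev's inequality, a block average is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-b/8}$. So, with probability at least $1-\alpha$, for all pairs,

$$|(\widehat E-E)(Z-\lambda W)|\le C(d+\xi)\sqrt{b/N}.$$

Let $\bar G$ minimize $d(G,G^*)$, and put $s=d(\bar G,G^*)+\xi+\sqrt{b/N}$. By (10) and (12), the criterion at $\bar G$ is at most

$$\sup_{d\ge0}\{Cs(d+\xi)-\lambda cd^2\}\le Cs^2.$$

Put $\hat d=d(\hat G,\bar G)$. By (11) with $G'=\bar G$, the criterion at $\hat G$ is at least $c\hat d^2/2-Cs\hat d-Cs^2$. Hence $\hat d\le Cs$, and the triangle inequality gives the theorem.

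**Right censoring.** Condition on $X=x$. Let $\rho(\cdot,\cdot)$ be the supremum distance between survival functions on $(0,\tau]$, and put $\rho=\rho(G,G')$. If $\rho=0$ or $S_{G'}(\tau)<\eta/2$, set $Z=0$.

Otherwise choose $t\le\tau$ with $|S_G(t)-S_{G'}(t)|\ge\rho/2$. For $0\le y\le1$, put $s_1(y)=S_{G'}(yt)$, $s_2(y)=S_G(yt)$, and

$$\Omega(y)=\int_{(0,y]}(s_1\,ds_2-s_2\,ds_1),\qquad h=\sup_{0\le y\le1}|\Omega(y)|.$$

If the real outcome has law $G'$ and the draw has law $G$, the mean of $m_{t,u,v}$ given $C_t$ is $\Omega\{u\vee(v\wedge C_t)\}-\Omega(u)$.

The quotient rule gives

$$\frac{s_2(1)}{s_1(1)}-1=\int_{(0,1]}\frac{d\Omega(y)}{s_1(y)s_1(y-)}.$$

The function $1/\{s_1(y)s_1(y-)\}$ is positive and nondecreasing, so the integral is at most $2h/s_1(1)^2$ in absolute value. Since $s_1(1)\ge\eta/2$, we obtain $h\ge\eta\rho/8$.

Choose a sign $\sigma$ and $v\le1$ with $\sigma\Omega(v)\ge h/2$. Then choose $u\le v$ with

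$$\sigma\Omega(u)\le\min\Big\{0,\ \inf_{[0,v]}\sigma\Omega+\eta h/4\Big\}.$$

By right continuity, all these choices can be made from fixed countable sets, so they are measurable in $x$. Set $Z=\sigma\rho\,m_{t,u,v}$.

Under the real law $G'$, the mean of $\sigma m_{t,u,v}$ given $C_t$ is always at least $-\eta h/4$. It is at least $h/2$ when $C_t\ge1$, which has probability at least $\eta$. Its overall mean is therefore at least $\eta h/4\ge\eta^2\rho/32$. Under the real law $G$, its mean is zero.

Given $(T',C)$, the function (1) is the indicator of an interval in $T_t$, possibly minus the indicator of a half-line. All finite endpoints lie in $[0,1]$. Changing the real law thus changes the mean by at most three times the distance between the laws. Consequently,

$$|E(Z|x)|\le3\rho\,\rho(G,G^*),\qquad E(Z|x)\ge\frac{\eta^2\rho^2}{32}-3\rho\,\rho(G',G^*),\qquad Z^2\le\rho^2.$$

These bounds also hold where we set $Z=0$, because $S_{G'}(\tau)<\eta/2$ implies $\rho(G',G^*)\ge\eta/2$. Integrating over $x$ and applying the Cauchy–Schwarz inequality gives (10)–(12).

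**Interval censoring.** Condition on $X=x$. Put $F=F_G$ and $D=F_{G'}-F$, and let $Z$ be the equation of Lemma 4. By exactness,

$$E(Z|x)=E\sum_A(F^*-F)(A)\,\bar m(A;F).$$

By Lemma 4, this differs by at most $C\xi\,d(F,F^*)$ from

$$\langle F^*-F,D\rangle_F=\langle D,D\rangle_F+\langle F^*-F_{G'},D\rangle_F.$$

Using (7) and integrating over $x$ gives (10) and (11). The second bound of Lemma 4 controls $EZ^2$. Each visit is an endpoint of the recorded interval with conditional probability at least $\gamma/B$, which gives the bounds on $EW$. ∎

## Appendix B: Supporting Lemmas

**Lemma 1.** *Let $\vartheta_0,\dots,\vartheta_J$ be polynomials in $x$ of degree at most $n$ that satisfy (6), and let $Y$ be $n$-inseparable. At each $x$ with distinct coordinates, there is a univariate polynomial $q$ of degree at most $n$ such that $\vartheta_j(x)=q(x_j)$ for all $j\in Y$.*

*Proof.* We first show that $x_u-x_v$ divides $\vartheta_u-\vartheta_v$ for all distinct $u,v\in Y$. For adjacent vertices this is (6). Otherwise, Menger's theorem gives $n+1$ internally disjoint paths between them.

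In $\vartheta_u-\vartheta_v$, substitute $x_u=x_v=y$, and $x_w=y+z_w$ for the interior vertices of the paths. By (6), the result vanishes when the $z_w$ on any one path are set to zero. Each of its monomials therefore contains a variable from each of the $n+1$ paths. As its degree is at most $n$, it is zero.

For any $n+2$ vertices of $Y$, consider the divided difference $\sum_j\vartheta_j/\prod_{i\ne j}(x_j-x_i)$. Multiplying it by $\prod_{i<j}(x_j-x_i)$ gives a polynomial of degree less than $\binom{n+2}2$. On $x_u=x_v$, only the terms for $u$ and $v$ remain, and they cancel. The polynomial is thus divisible by $\binom{n+2}2$ distinct linear forms, so it is zero. All divided differences of order $n+1$ vanish, which proves the lemma. ∎

The next lemma compares Hoeffding's (1948) variance formula with the norm of Bargmann (1961). The *U-statistic* of a polynomial in finitely many values of $F$ is obtained by replacing the factors $F(s)$ of each monomial by indicators $I(T'_k\le s)$ with distinct indices, and averaging over the indices. It is unbiased for every $F$.

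**Lemma 2.** *Let $\psi$ be such a polynomial, of degree at most $K/2$, and let $\hat\psi$ be its U-statistic from $K$ draws from $F$. Put $\zeta=K^{-1/2}(\mathbb B_1+i\mathbb B_2)\circ F$, where $\mathbb B_1,\mathbb B_2$ are independent Brownian bridges. Then $E\hat\psi^2\le E|\psi(F+\zeta)|^2$.*

*Proof.* Write the relevant vector of indicators as $f+\mathsf Le(T')$, where $f$ is its mean and $e(T')$ is centered with identity covariance. Expand $\psi(f+\mathsf Lz)=\sum_\beta c_\beta z^\beta$ over multi-indices.

By multilinearity, $\hat\psi=\sum_\beta c_\beta U_\beta$, where $U_\beta$ averages the corresponding product of coordinates of $e$ over distinct draws. The $U_\beta$ are orthogonal, and

$$EU_\beta^2=\frac{\beta!}{K(K-1)\cdots(K-|\beta|+1)}\le\beta!\,(2/K)^{|\beta|}.$$

Let $z$ have independent complex Gaussian coordinates whose real and imaginary parts are independent $N(0,1/K)$. The monomials $z^\beta$ are orthogonal, with squared norms $\beta!(2/K)^{|\beta|}$. Finally, $\mathsf Lz$ has the law of the relevant values of $\zeta$. ∎

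**Lemma 3.** *Let $a$ be a positive integer and $\kappa=4a\sum_{j\le2a}1/j$. There is an odd real polynomial $P$ of degree at most $12\kappa$ such that, for an absolute constant $C$,*

$$|P(z)-1|\le Ce^{-a\,\mathrm{Re}\,z+\kappa|\mathrm{Im}\,z|}\qquad(|z|\le2).$$

*Moreover, $|P(z)|\le2e^{\kappa|z|}$ and $|P'(z)|\le2\kappa e^{\kappa|z|}$ for all complex $z$.*

*Proof.* Following Ingham (1934), we use a product of sinc functions:

$$Q(z)=\prod_{j=1}^{2a}\left\{\frac{\sin(2az/j)}{2az/j}\right\}^2.$$

We have $|\sin w/w|\le e^{|\mathrm{Im}\,w|}\min(1,1/|w|)$. Each index $j\le a|z|$ gains a factor of $1/4$, so $|Q(z)|\le4e^{-a|z|+\kappa|\mathrm{Im}\,z|}$ for $|z|\le2$. On $[0,1/(4a)]$, the inequality $(\sin w/w)^2\ge1-w^2/3$ gives $Q\ge1/2$. Thus $I_0=\int_0^2Q\ge1/(8a)$.

Put $P_0(z)=I_0^{-1}\int_0^zQ$. Integrating from $z$ vertically to the real axis, and then to $2$, gives the first bound for $P_0$.

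The function $Q$ is the characteristic function of a variable bounded by $\kappa$. Since $\kappa\ge4a$, the $n$th Taylor coefficient of $P_0$ is at most $2\kappa^n/n!$ in absolute value. Let $P$ retain the terms with $n\le12\kappa$. On $|z|\le2$, the remainder is at most $2\sum_{n>12\kappa}2^{-n}\le4e^{-2a}$. This proves the first bound for $P$. The other two follow from the bound on the coefficients. ∎

**Lemma 4.** *Let $\gamma>0$, $K\ge2$ and $\xi=\log^2K/K$. Let $D$ be $B$-Lipschitz with $D(0)=D(1)=0$. There is an exact $K$-draw equation $m$, linear in finitely many values of $D$, with the following property. For every $F$ with density at least $1/B$ and every interval $A$ of length at least $\gamma$,*

$$\left|\bar m(A;F)-\frac{D(A)}{F(A)}\right|\le C\xi,\qquad E_F\,m(A,T'_1,\dots,T'_K)^2\le C\{D(A)^2+\xi^2\}.$$

*The constant depends only on $B$ and $\gamma$.*

*Proof.* We may assume that $K$ is large, since otherwise $m=0$ suffices. Apply Lemma 3 with $a=\lfloor K/(256\log^2K)\rfloor$. Then $\kappa\le8a\log K$, so $4\kappa^2/K\le a$, $\kappa=o(K)$, and $\deg P\le K/2$.

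Put $s_j=j/K$ and $w_j=D(s_j)-D(s_{j-1})$, and define

$$H_F(t)=\frac12\sum_{j=1}^Kw_jP\{F(t)-F(s_j)\},\qquad\psi_A(F)=\frac{H_F(A)}{F(A)}-H_F(1)+H_F(0).$$

The quotient is a sum of divided differences of $P$, so $\psi_A$ is a polynomial. Let $m(A,\cdot)$ be its U-statistic. For every $F$ and every schedule, $\sum_AF(A)\psi_A(F)=0$. Hence $m$ is exact.

Take $\zeta$ from Lemma 2, put $\tilde F=F+\zeta$, and let $\mathcal E$ be the event $\|\zeta\|_\infty\le\gamma/(4B)$. For $s_j\le t$, let $z=\tilde F(t)-\tilde F(s_j)$. Its mean is $y=F(t)-F(s_j)\ge(t-s_j)/B$. Its real and imaginary parts are independent Gaussians with variance at most $y/K$, and $|z|\le2$ on $\mathcal E$. By Lemma 3,

$$E\{|P(z)-1|^2;\mathcal E\}\le C\exp\{-2ay+2(a^2+\kappa^2)y/K\}\le Ce^{-a|t-s_j|/B}.$$

For $s_j>t$, the same bound holds with $P(z)+1$, because $P$ is odd.

Replacing each value of $P$ by the corresponding sign turns $H_F(t)$ into $D(\lfloor Kt\rfloor/K)$. Since $|w_j|\le B/K$, Minkowski's inequality gives

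$$\big\|\{H_{\tilde F}(t)-D(t)\}I_{\mathcal E}\big\|_2\le\frac BK+\frac CK\sum_je^{-a|t-s_j|/(2B)}\le C\xi.$$

The same calculation with $\zeta=0$ gives $|H_F(t)-D(t)|\le C\xi$. Since $F(A)\ge\gamma/B$, this proves the first assertion.

On $\mathcal E$ we have $|\tilde F(A)|\ge\gamma/(2B)$, so

$$E\{|\psi_A(\tilde F)|^2;\mathcal E\}\le C\{D(A)^2+\xi^2\}.$$

Everywhere, the bounds on $P$ and $P'$ give $|\psi_A(\tilde F)|\le C\kappa\exp\{\kappa(1+2\|\zeta\|_\infty)\}$. The Brownian bridge tail bound gives $\Pr(\|\zeta\|_\infty>u)\le4e^{-Ku^2}$. As $\kappa=o(K)$, the complement of $\mathcal E$ contributes at most $e^{-cK}$. Lemma 2 now gives the second assertion. ∎
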